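\documentclass[conference,a4paper]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\def\QED{~\rule[-1pt]{5pt}{5pt}\par\medskip}
\newenvironment{proof}{\noindent{\bf Proof: }}{\hspace*{\fill}\QED}

\def\mbb{\mathbf{b}}
\def\mbc{\mathbf{c}}
\def\mbe{\mathbf{e}}
\def\mbg{\mathbf{g}}
\def\mbh{\mathbf{h}}
\def\mbo{\mathbf{o}}
\def\mbu{\mathbf{u}}
\def\mbv{\mathbf{v}}
\def\mbw{\mathbf{w}}
\def\mbx{\mathbf{x}}
\def\mby{\mathbf{y}}

\newcommand{\mbR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\norm}[1]{\lVert #1 \rVert}

\begin{document}
\title{A Second-Moment Proof of the Adversarial Fragility of Compressed Classifiers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
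We give a short, self-contained proof of the theorem of Xie, Yi, Xu and Mudumbai that a classifier based on random linear compression tolerates large random noise and yet can be fooled by small, detectable attacks. All four probabilistic assertions of the theorem follow, with their original thresholds, from one variance computation and Chebyshev's inequality. The proof uses neither concentration of measure nor large deviations. Its main idea is to treat signal and noise as a single vector, whose moments after compression can be read off from those of a Gaussian vector.
\end{abstract}

\section{Introduction}
A classifier that performs well in heavy random noise may still change its answer under a tiny, deliberately chosen perturbation \cite{szegedy}. Xie, Yi, Xu and Mudumbai \cite{xie} attribute this ``adversarial fragility'' to compression: the input has $N$ coordinates, but the decision depends on only $M\ll N$ statistics. Their main result \cite[Theorem 1]{xie} concerns compression by a Gaussian matrix. It quantifies (a) how small a successful attack can be, (b) how much random noise is tolerated, and (c) which attacks are exposed by a check against the uncompressed input.

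Gaps between random and worst-case robustness had been established earlier for linear classifiers \cite{fawzi1} and for decision boundaries of small curvature \cite{fawzi2}, in both cases through concentration of measure on the sphere. The compression hypothesis was later developed in \cite{yi}, and for concrete neural networks in \cite{gao}. The proof in \cite{xie}, which is the only one we have seen,\footnote{The longer paper \cite{yi} and the extended version of \cite{xie} were not available to us. Our comparisons are with the proof printed in \cite{xie}.} also rests on concentration. It finds the best targeted attack by two nested minimizations, identifies the row space of the matrix with a uniform point of the Grassmannian, and quotes exponential tail bounds of Johnson--Lindenstrauss type, for which see \cite{dasgupta}. Random noise then takes two further arguments. One bounds the projections of signal and noise separately. The other appeals to a large deviation analysis of their sum, which is not carried out there.

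In this paper, we replace all of these probabilistic steps by one calculation. A noisy signal is just another vector independent of the matrix. By symmetry, projection multiplies each moment of the length of such a vector by a constant that does not depend on the vector, and a Gaussian vector reveals the constant. For the fourth moment, the constant contains a factor $(1+2/N)^{-1}$, while the interaction of signal and noise contributes a factor of at most $1+1/N$. The squared projected length therefore has relative variance at most $2/M$ at every noise level. Zero noise gives the two attacks, which we write down explicitly, and positive noise gives the two robustness statements.

Several ingredients are not ours. The passage to the projection onto the row space, the untargeted attack, and the triangle inequality behind the detector come from \cite{xie}. Computing spherical moments from Gaussian ones is classical, see e.g.\ \cite{folland}, and without noise our moments are those of the beta law of a random projection \cite{frankl}. What we add is the variance bound with the noise included, and the observation that it suffices for the whole theorem.

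The complete proof is in Section~\ref{sec:linear}. Two supplements, on which it does not depend, cover the remaining theoretical claims of \cite{xie}: the exponential tail bounds that appear inside its proof, and its second theorem, on nonlinear compression.

\section{Problem Statement}
We work in the model of \cite{xie}, with $\norm{\cdot}$ the Euclidean norm. Each label $j$ has a set $\mathcal{X}_j\subset\mbR^N$ of codewords, and these sets are disjoint. Fix a signal $\mbx\in\mbR^N$ and a radius $r>0$. Let $\mbc_j$ be a codeword of $\mathcal{X}_j$ nearest to $\mbx$, and put
\begin{align*}
D_j\doteq\norm{\mbx-\mbc_j},\qquad
\mathcal{S}_j\doteq\{\mbb:\norm{\mbb-\mbc_j}<r\}.
\end{align*}
The correct label is $1$, in the sense that $\mbc_1$ is nearest to $\mbx$ among all codewords and $D_1<r$. In particular, $D_i>0$ for $i\neq1$.

The classifier sees an input $\mby$ only through $A\mby$, where $A\in\mbR^{M\times N}$. Its rule is
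\begin{align}
\mby\text{ receives label }j\iff A\mby\in A\mathcal{S}_j. \label{eq:model}
\end{align}
The detector sees $\mby$ itself. It rejects a reported label $j$ if the distance from $\mby$ to $\mathcal{X}_j$ exceeds $r$.

We consider inputs $\mby=\mbx+\mbw$ of two kinds. An {\it attack} $\mbw$ may depend on $A$. {\it Noise of radius $l\geq0$} is a vector $\mbw$ that is independent of $A$ and uniform on the sphere $\norm{\mbw}=l$.

\section{Theoretical Analysis}

\subsection{Linear Compression Functions}\label{sec:linear}

The following is \cite[Theorem 1]{xie}, with ``high probability'' made explicit. As is implicit there, $\epsilon\leq1$ in the assertions that involve $1-\epsilon$.

\begin{theorem}\label{thm:main}
Let $A\in\mbR^{M\times N}$, $M<N$, have i.i.d.\ $\mathcal{N}(0,1)$ entries. Fix $\epsilon>0$ and $i\neq1$, and write $p=M/N$ and $\eta=2/(M\epsilon^2)$.\\
1) With probability at least $1-\eta$, there is an attack with
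\begin{align}
\norm{\mbw}\leq\max\{\sqrt{(1+\epsilon)p}\,D_i-r,\ 0\} \label{eq:targeted}
\end{align}
such that $\mbx+\mbw$ receives label $i$. With probability at least $1-\eta$, there is an attack with
\begin{align}
\norm{\mbw}\leq r-\sqrt{(1-\epsilon)p}\,D_1 \label{eq:untargeted}
\end{align}
such that $\mbx+\mbw$ does not receive label $1$.\\
2) Let $\mbw$ be noise of radius $l$. If
\begin{align}
l<\sqrt{\frac{1-\epsilon}{1+\epsilon}}\,D_i-\frac{r}{\sqrt{(1+\epsilon)p}}, \label{eq:noisei}
\end{align}
then with probability at least $1-\eta$, $\mbx+\mbw$ does not receive label $i$. If
\begin{align}
l<(1-\epsilon)\sqrt{(r^2-pD_1^2)/p}, \label{eq:noise1}
\end{align}
then with probability at least $1-\eta/(1-p)^2$, $\mbx+\mbw$ receives label $1$.\\
3) If $\mbx+\mbw$ receives label $i$ and $\norm{\mbw}<D_i-r$, then the detector rejects that label.
\end{theorem}

For $M\leq N/2$, and so in the regime $M\ll N$ of \cite{xie}, every failure probability is at most $8/(M\epsilon^2)$. This tends to zero as $M$ grows, uniformly in $N$, $r$, $l$, the signal and the codewords.

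\medskip
\begin{proof}
Almost surely $A$ has rank $M$. Let $P$ be the orthogonal projection onto its row space. It has the same kernel as $A$, and it maps the open ball of radius $r$ about the origin onto the corresponding ball of the row space. So (\ref{eq:model}) reads
\begin{align}
\mby\text{ receives label }j\iff\norm{P(\mby-\mbc_j)}<r. \label{eq:rule}
\end{align}

The law of $A$ is invariant under rotations of $\mbR^N$, so $\E\norm{P\mbe}^{2k}$ has the same value $\kappa_k$ for all unit vectors $\mbe$. For any random vector $\mbv$ independent of $A$, conditioning on $\mbv$ gives
\begin{align*}
\E\norm{P\mbv}^{2k}=\kappa_k\,\E\norm{\mbv}^{2k}.
\end{align*}
First let $\mbv$ be standard Gaussian. Then $\norm{\mbv}^2\sim\chi^2_N$ and $\norm{P\mbv}^2\sim\chi^2_M$. The first two moments of $\chi^2_n$ are $n$ and $n(n+2)$, whence
\begin{align*}
\kappa_1=p,\qquad\kappa_2=p^2\,\frac{1+2/M}{1+2/N}.
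\end{align*}
Now let $\mbv=\mbx+\mbw-\mbc_j$, where $\mbw$ is noise of radius $l\geq0$, and put $s=D_j^2+l^2$. We have $\norm{\mbv}^2=s+2\langle\mbx-\mbc_j,\mbw\rangle$, and by symmetry $\E\mbw=0$ and $\E\mbw\mbw^T=(l^2/N)I$. Hence
\begin{align*}
\E\norm{\mbv}^2=s,\quad
\E\norm{\mbv}^4=s^2+\frac{4D_j^2l^2}{N}\leq s^2\Big(1+\frac1N\Big).
\end{align*}
Thus $Z_j\doteq\norm{P\mbv}^2$ has mean $m_j\doteq p(D_j^2+l^2)$ and second moment at most $(1+2/M)m_j^2$. By Chebyshev's inequality,
\begin{align}
\Prob\big(|Z_j-m_j|\geq\delta m_j\big)\leq\frac{2}{M\delta^2} \label{eq:key}
\end{align}
for $\delta>0$ and $m_j>0$. (If $m_j=0$, then $j=1$ and $Z_1=0$, and the bounds on $Z_1$ used below hold trivially.)

1) Apply (\ref{eq:key}) with $l=0$ and $\delta=\epsilon$. With probability at least $1-\eta$, the vector $\mbu=P(\mbc_i-\mbx)$ is shorter than $\rho\doteq\sqrt{(1+\epsilon)p}\,D_i$. If $\rho\leq r$, then $\mbw=0$ works by (\ref{eq:rule}). Otherwise $\mbw=(1-r/\rho)\mbu$ satisfies (\ref{eq:targeted}), and $\norm{P(\mbx+\mbw-\mbc_i)}=r\norm{\mbu}/\rho<r$.

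For the second attack, write $P(\mbx-\mbc_1)=a\mbe$, where $\mbe$ is a unit vector of the row space and $0\leq a\leq D_1<r$. Then $\mbw=(r-a)\mbe$ gives $\norm{P(\mbx+\mbw-\mbc_1)}=r$, so label $1$ is lost. With probability at least $1-\eta$ we have $a^2\geq(1-\epsilon)pD_1^2$, which is (\ref{eq:untargeted}).

2) Since $l\geq0$, condition (\ref{eq:noisei}) forces $r^2<(1-\epsilon)pD_i^2\leq(1-\epsilon)m_i$. By (\ref{eq:key}), $Z_i>r^2$ with probability at least $1-\eta$.

Next put $\delta=(1-p)\epsilon$. Condition (\ref{eq:noise1}) and $D_1<r$ give
\begin{align*}
m_1\leq pD_1^2+(1-\epsilon)(r^2-pD_1^2)\leq(1-\delta)r^2.
\end{align*}
By (\ref{eq:key}), $Z_1\leq(1+\delta)m_1<r^2$ with probability at least $1-\eta/(1-p)^2$.

3) Every $\mbc\in\mathcal{X}_i$ satisfies $\norm{\mbx+\mbw-\mbc}\geq D_i-\norm{\mbw}>r$.
\end{proof}

In \cite{xie}, the right side of (\ref{eq:targeted}) is printed as $\rho-r$. This can be negative, so the maximum is needed in general. It costs nothing. On the event $\norm{\mbu}<\rho$ used above, $\rho\leq r$ means that $\mbx$ itself receives both labels $1$ and $i$. Hence, on that event, the printed bound holds whenever (\ref{eq:model}) defines a single-valued classifier, as \cite{xie} assumes.

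The proof also shows a little more than was claimed. The first conclusion of 2) holds for noise of {\it every} radius as soon as the right side of (\ref{eq:noisei}) is positive. Moreover, (\ref{eq:key}) supplies a converse to the second conclusion: if $(1-\epsilon)p(D_1^2+l^2)\geq r^2$, then label $1$ is lost with probability at least $1-\eta$.

\subsection{Exponential Bounds on the Failure Probability}

The theorem in \cite{xie} states no rate, but its proof quotes exponential tail bounds for the projection of a vector of fixed length. Comparison with a Gaussian vector recovers these bounds with the same constants, and extends them to signal plus noise. For Gaussian comparisons of this kind without noise, see \cite[Lemma 3]{bennett} and \cite{tropp}.

\begin{proposition}\label{prop:exp}
For $l\geq0$, $m_j>0$ and $0<\delta<1$,
\begin{align*}
\Prob\big(Z_j\leq(1-\delta)m_j\big)&\leq e^{-M\delta^2/4},\\
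\Prob\big(Z_j\geq(1+\delta)m_j\big)&\leq e^{-M(\delta^2/4-\delta^3/6)}\leq e^{-M\delta^2/12}.
\end{align*}
\end{proposition}

\begin{proof}
Keep $\mbv=\mbx+\mbw-\mbc_j$ and $s=D_j^2+l^2$. Let $\mbg$ be standard Gaussian in $\mbR^N$ and independent of $A$. Its direction $\mbo=\mbg/\norm{\mbg}$ is uniform and independent of $\norm{\mbg}$. Since $\E\norm{\mbg}^{2k}\geq N^k$, the first coordinates satisfy $\E o_1^{2k}\leq N^{-k}\E g_1^{2k}$. Odd moments vanish, so $\E e^{\lambda o_1}\leq e^{\lambda^2/(2N)}$ for real $\lambda$.

The variable $\norm{\mbv}^2/s$ has the law of $1+\gamma o_1$, where $\gamma=2D_jl/s\leq1$. Therefore, for $|t|<1/2$,
\begin{align}
\E e^{tN\norm{\mbv}^2/s}&\leq e^{N(t+t^2/2)}\nonumber\\
&\leq(1-2t)^{-N/2}=\E e^{t\norm{\mbg}^2}. \label{eq:mgf}
\end{align}
The second inequality holds because $-\frac12\ln(1-2t)-t-t^2/2$ vanishes at $0$, and its derivative $t(1+2t)/(1-2t)$ has the sign of $t$.

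Fix a unit vector $\mbe$ and let $b=\norm{P\mbe}^2\in[0,1]$. By rotation invariance, $\norm{P\mbv}^2$ and $\norm{P\mbg}^2$ have the laws of $b\norm{\mbv}^2$ and $b\norm{\mbg}^2$, with $b$ independent of $\mbv$ and of $\mbg$. Replacing $t$ by $tb$ in (\ref{eq:mgf}) and averaging over $b$ gives
\begin{align*}
\E e^{tMZ_j/m_j}\leq\E e^{t\norm{P\mbg}^2}=(1-2t)^{-M/2}.
\end{align*}
Markov's inequality with $t=-\delta/2$ bounds the lower tail by $\big(e^{\delta-\delta^2}/(1+\delta)\big)^{M/2}$. With $t=\delta/(2+2\delta)$, it bounds the upper tail by $\big((1+\delta)e^{-\delta}\big)^{M/2}$. Finally, use $\delta-\delta^2/2\leq\ln(1+\delta)\leq\delta-\delta^2/2+\delta^3/3$.
\end{proof}

With Proposition~\ref{prop:exp} in place of (\ref{eq:key}) and $\epsilon<1$, the four failure probabilities in Theorem~\ref{thm:main} become, in order, $e^{-M\epsilon^2/12}$, $e^{-M\epsilon^2/4}$, $e^{-M\epsilon^2/4}$ and $e^{-M(1-p)^2\epsilon^2/12}$.

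\subsection{Nonlinear Compression Functions}

Second moments also suffice for \cite[Theorem 2]{xie}, whose proof is deferred there to an extended version. We include an argument for completeness and claim no novelty for it. The Jacobian must be assumed nonzero, since $\mbh(\mby)=(\norm{\mby-\mbx}^2,0,\dots,0)$ makes the ratio below equal to $1$.

\begin{theorem}
Let $\mbh:\mbR^N\to\mbR^M$ be measurable, and differentiable at $\mbx$ with Jacobian $J\neq0$. For $\mbo$ uniform on the unit sphere, the limit
\begin{align*}
R\doteq\lim_{\epsilon\downarrow0}
\frac{\sup_{\norm{\mbw}\leq\epsilon}\norm{\mbh(\mbx+\mbw)-\mbh(\mbx)}}
{\E_{\mbo}\norm{\mbh(\mbx+\epsilon\mbo)-\mbh(\mbx)}}
\end{align*}
exists and is at least $\sqrt{N/M}$. If $J$ has i.i.d.\ $\mathcal{N}(0,1)$ entries and $\delta>0$, then $R\geq(1-\delta)\sqrt{(N+M)/M}$ with probability tending to $1$ as $N\to\infty$, uniformly in $M$.
\end{theorem}

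\begin{proof}
Write $\norm{J}$ and $\norm{J}_F$ for the operator and Frobenius norms. Since $\mbh(\mbx+\mbw)-\mbh(\mbx)=J\mbw+o(\norm{\mbw})$ and $\E_{\mbo}\norm{J\mbo}^2=\norm{J}_F^2/N$, we have
\begin{align*}
R=\frac{\norm{J}}{\E_{\mbo}\norm{J\mbo}}\geq\frac{\sqrt N\,\norm{J}}{\norm{J}_F}.
\end{align*}
Each of the $M$ rows of $J$ has length at most $\norm{J}$, which gives the first claim.

In the Gaussian case, let $\mbe$ be the direction of the first row. Given that row, the other $M-1$ coordinates of $J\mbe$ are i.i.d.\ $\mathcal{N}(0,1)$. So $\norm{J\mbe}^2\sim\chi^2_{N+M-1}$, while $\norm{J}_F^2\sim\chi^2_{MN}$. By Chebyshev's inequality, $\norm{J\mbe}^2/(N+M)$ and $\norm{J}_F^2/(MN)$ tend to $1$ in probability, uniformly in $M$. The second claim follows from $\norm{J}\geq\norm{J\mbe}$.
\end{proof}

\end{document}
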